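\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{Controllability of Quantum Discrete Event Systems\\ without Equivalence Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
Qiu modeled quantum discrete event systems (QDES) by one-way quantum finite automata together with classical states (1QFAC). For a prefix-closed specification contained in the plant language, his main result has two parts. If the specification has value $1$ at the empty string, a supervisor exists exactly when a controllability condition holds. If the specification is generated by a 1QFAC, this condition is decidable with polynomially many arithmetic operations. We give short, self-contained proofs of both parts. The principal simplification is in the second, where no equivalence test for automata is needed. Violations of controllability are measured by a nonnegative quantity, so we may add them over all strings of each length and apply the Cayley--Hamilton theorem. The resulting algorithm repeats one matrix update, and its length and time bounds improve those obtained in Qiu's proof. Our bounds, like those, depend on the numbers of classical states. An example shows that the length bound printed in his statement, which omits these numbers, is false in general.

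\section{Introduction}

In the supervisory control theory of Ramadge and Wonham \cite{RW87}, a plant generates strings of events, and a supervisor disables controllable events in order to enforce a specification. Their basic theorem says that enforcement is possible exactly when no uncontrollable event of the plant leads out of the specification. Cao and Ying \cite{CY05} and Qiu \cite{Qiu05} extended the theorem to fuzzy systems, whose languages take values in $[0,1]$.

Qiu \cite{Qiu21} then introduced {\it quantum discrete event systems} (QDES), where these values are acceptance probabilities of {\it one-way quantum finite automata together with classical states} (1QFAC) \cite{QLMS15}. He characterized the existence of a supervisor by a controllability condition (Theorem 6 and Corollary 2 there), and showed that the condition is decidable in polynomial time (Theorem 8 there).\footnote{Numbers refer to the version of \cite{Qiu21} in which plants are modeled by 1QFAC alone.} We reprove both the characterization and the decision theorem.

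Most of the work in \cite{Qiu21} lies in the decision theorem, of which we know no other proof. It converts the automata into bilinear machines and rewrites controllability as a polynomial identity. For each uncontrollable event, it realizes the two sides of the identity by new machines, using quotients, tensor products and direct sums. It then invokes the equivalence theorem for such machines, which goes back to Sch\"utzenberger \cite{Sch61} and Tzeng \cite{Tze92}. The algorithm searches a tree of strings while maintaining a basis of reachable vectors, and its analysis is taken from the literature.

We observe that the difference of the two sides of Qiu's identity is a product of two {\it nonnegative} factors. Violations therefore cannot cancel, and we can add them over all uncontrollable events and all strings of length $t$. What remains is one sequence of numbers $d_t$, produced by the powers of one linear map. The Cayley--Hamilton theorem, which is the only result we quote, gives the length bound and the algorithm together. The equivalence theorem, the tree search and the linear independence tests all disappear.

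Summing over strings of equal length is an old device. Stearns and Hunt \cite{SH85} used it for containment of unambiguous automata. It also underlies parallel equivalence tests for weighted automata; see \cite{Tze96} and \cite[Section 5]{Kie20}. Those tests square the values to prevent cancellation, which squares the dimension. Our contribution is to notice that the hypotheses of the control problem already supply the sign.

Sections \ref{SQFA} and \ref{SQDES} contain the definitions. Section \ref{SSC} proves the characterization. Section \ref{SDEC} proves the decision theorem and compares its bounds with those of \cite{Qiu21}, whose printed statement needs a correction. Section \ref{SCR} concludes.

\section{One-way Quantum Finite Automata}\label{SQFA}

Throughout, $\Sigma$ is a finite nonempty alphabet, $\epsilon$ is the empty string, and $|s|$ is the length of $s\in\Sigma^*$. The superscript $T$ denotes transpose without conjugation, and $\dagger$ denotes conjugate transpose.

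A 1QFAC $\cM$ with $k$ classical states and $n$ quantum basis states starts in a classical state $c_0$ and a unit vector $|\psi_0\rangle\in\mathbb{C}^n$. A letter $a\in\Sigma$ changes the configuration $(c,|\psi\rangle)$ to $(\delta(c,a),U_{ca}|\psi\rangle)$, where $\delta$ is the classical transition map and each $U_{ca}$ is unitary. Every classical state $c$ has an accepting orthogonal projector $P_c$. If the string $s$ leads to $(c,|\psi\rangle)$, its acceptance probability is $L_{\cM}(s)=\|P_c|\psi\rangle\|^2$. The case $n=1$ is that of deterministic finite automata (DFA).

We use the standard description by density matrices; see, for example, \cite[Theorem 12]{CW26}.

\begin{lemma}\label{LIN}
For such an $\cM$ there are column vectors $x(s)\in\mathbb{C}^{kn^2}$, matrices $A_a$ and a row vector $\eta$ such that, for all $s\in\Sigma^*$ and $a\in\Sigma$,
\[
x(sa)=A_a\,x(s),\qquad L_{\cM}(s)=\eta\,x(s).
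\]
Each entry of $x(\epsilon)$, $A_a$ and $\eta$ is obtained from $\cM$ in $O(1)$ operations.
\end{lemma}

\begin{proof}
If $s$ leads to $(c,|\psi\rangle)$, put $\rho_c(s)=|\psi\rangle\langle\psi|$, and $\rho_{c'}(s)=0$ for $c'\ne c$. Let $x(s)$ list the entries of these $k$ matrices. The coefficients of $A_a$ and $\eta$ are read off from the linear relations
\[
\rho_{c'}(sa)=\sum_{c:\ \delta(c,a)=c'}U_{ca}\,\rho_c(s)\,U_{ca}^\dagger,
\qquad
L_{\cM}(s)=\sum_c\operatorname{tr}\bigl(P_c\,\rho_c(s)\bigr).\qedhere
\]
\end{proof}

Here and below, an operation is an exact addition, subtraction, multiplication, conjugation or zero test of complex numbers. Bit complexity is treated in Remark \ref{BIT}.

\section{Quantum Discrete Event Systems}\label{SQDES}

We follow the definitions of \cite{Qiu21}. A {\it quantum language} is a function $f:\Sigma^*\to[0,1]$. Inclusion $f\subseteq g$ means $f\le g$ pointwise. The {\it prefix closure} of $f$ is $pr(f)(s)=\sup_{u\in\Sigma^*}f(su)$, and its cut-point language is $f^\lambda=\{s:f(s)>\lambda\}$.

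A QDES is a 1QFAC $\cM$, the plant, with a partition of $\Sigma$ into controllable events $\Sigma_c$ and uncontrollable events $\Sigma_{uc}$. We write $m=L_{\cM}$. A {\it quantum supervisor} is a map $\cS:\Sigma^*\to[0,1]^\Sigma$ that is {\it admissible}: $\cS(s)(\sigma)\ge m(s\sigma)$ for all $s\in\Sigma^*$ and $\sigma\in\Sigma_{uc}$. The controlled language is defined by
\begin{equation}\label{LOOP}
L_{\cS/\cM}(\epsilon)=1,\qquad
L_{\cS/\cM}(s\sigma)=\min\{L_{\cS/\cM}(s),\,m(s\sigma),\,\cS(s)(\sigma)\}.
\end{equation}

A {\it specification} is a quantum language $\cK$ with $pr(\cK)\subseteq L_{\cM}$. We write $h=pr(\cK)$. Since $h\le m$ and every extension of $s\sigma$ is an extension of $s$,
\begin{equation}\label{SIGN}
h(s\sigma)\le\min\{h(s),\,m(s\sigma)\}\qquad(s\in\Sigma^*,\ \sigma\in\Sigma).
\end{equation}
The {\it controllability condition} is the reverse inequality for uncontrollable events:
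\begin{equation}\label{CC}
\min\{h(s),\,m(s\sigma)\}\le h(s\sigma)\qquad(s\in\Sigma^*,\ \sigma\in\Sigma_{uc}).
\end{equation}

\section{Supervisory Control of QDES}\label{SSC}

The following is Theorem 6 of \cite{Qiu21}. The normalization $h(\epsilon)=1$ is implicit there, in the convention that initial states are accepting. By (\ref{LOOP}) it cannot be dropped.

\begin{theorem}\label{EXIST}
Let $\cM$ be a QDES and $\cK$ a quantum language with $pr(\cK)\subseteq L_{\cM}$ and $pr(\cK)(\epsilon)=1$. A quantum supervisor $\cS$ with $L_{\cS/\cM}=pr(\cK)$ exists if and only if (\ref{CC}) holds.
\end{theorem}

\begin{proof}
The recursion (\ref{LOOP}) has exactly one solution. Thus $L_{\cS/\cM}=h$ if and only if
\[
h(s\sigma)=\min\{h(s),\,m(s\sigma),\,\cS(s)(\sigma)\}\qquad\text{for all }s,\sigma.
\]
Each of these equations has its own unknown $\cS(s)(\sigma)$. For $\sigma\in\Sigma_c$, the value $h(s\sigma)$ is a solution, by (\ref{SIGN}). For $\sigma\in\Sigma_{uc}$, every admissible value, such as $1$, drops out of the minimum. By (\ref{SIGN}), the equations that remain are equivalent to (\ref{CC}).
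\end{proof}

This condenses the classical argument, treating both directions at once, and we claim no new idea in it. The supervisor is that of \cite[Theorem 1]{CY05}. The proof applies to any two quantum languages $h,m$ satisfying (\ref{SIGN}) and $h(\epsilon)=1$, so it also yields Corollary 2 of \cite{Qiu21}.

\begin{corollary}
Let $h=pr(\cK)\subseteq m=L_{\cM}$ and $0\le\lambda<h(\epsilon)$. A quantum supervisor with $L_{\cS/\cM}^\lambda=h^\lambda$ exists if and only if $h^\lambda\Sigma_{uc}\cap m^\lambda\subseteq h^\lambda$.
\end{corollary}

\begin{proof}
Let $\theta(z)=1$ for $z>\lambda$ and $\theta(z)=0$ otherwise. The pair $\theta\circ h,\theta\circ m$ satisfies (\ref{SIGN}) and $\theta(h(\epsilon))=1$, and the stated inclusion is (\ref{CC}) for this pair. The map $\theta$ commutes with minima and fixes $1$. Hence, for any quantum supervisor $\cS$, the supervisor $\theta\circ\cS$ is admissible for $\theta\circ m$ and has controlled language $\theta\circ L_{\cS/\cM}$. This gives necessity. For sufficiency, take $\cS(s)(\sigma)=h(s\sigma)$ on $\Sigma_c$ and $1$ on $\Sigma_{uc}$. Then $\theta\circ\cS$ is the supervisor that the preceding proof constructs for $\theta\circ h$.
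\end{proof}

\section{Decidability of Controllability Condition}\label{SDEC}

\subsection{The decision theorem}

\begin{theorem}\label{DECIDE}
Let $\cM$ be a QDES, and suppose that $pr(\cK)=L_{\cH}\subseteq L_{\cM}$ for a 1QFAC $\cH$. Let $k_{\cH},k_{\cM}$ be the numbers of classical states and $n_{\cH},n_{\cM}$ the numbers of quantum basis states. Put
\[
p=k_{\cH}n_{\cH}^2,\qquad q=k_{\cH}n_{\cH}^2+k_{\cM}n_{\cM}^2.
\]
Then (\ref{CC}) holds if and only if it holds for all $\sigma\in\Sigma_{uc}$ and all $s$ with $|s|\le pq-1$. Given $\cH$ and $\cM$, it can be decided with $O(|\Sigma|p^2q^3)$ operations.
\end{theorem}

\begin{proof}
Define
\[
\Delta(s)=\sum_{\sigma\in\Sigma_{uc}}\bigl(h(s)-h(s\sigma)\bigr)\bigl(m(s\sigma)-h(s\sigma)\bigr),
\qquad d_t=\sum_{|s|=t}\Delta(s).
\]
By (\ref{SIGN}) both factors in each product are nonnegative, and the inequality in (\ref{CC}) says that one of them is zero. So $d_t=0$ if and only if (\ref{CC}) holds for all $s$ of length $t$.

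Apply Lemma \ref{LIN} to $\cH$ and $\cM$, and call the row vectors $\eta_{\cH}$ and $\eta_{\cM}$. Let $x(s)\in\mathbb{C}^p$ be the vector of $\cH$, and let $y(s)\in\mathbb{C}^q$ be $x(s)$ followed by the vector of $\cM$. Then $x(sa)=A_ax(s)$ and $y(sa)=B_ay(s)$, with $B_a$ block diagonal. The two factors above are $u_\sigma x(s)$ and $v_\sigma y(s)$, where $u_\sigma=\eta_{\cH}(I-A_\sigma)$ and $v_\sigma=(-\eta_{\cH},\eta_{\cM})B_\sigma$. Set
\[
C=\sum_{\sigma\in\Sigma_{uc}}u_\sigma^Tv_\sigma,\qquad
\Phi(Z)=\sum_{a\in\Sigma}A_a^TZB_a\quad(Z\in\mathbb{C}^{p\times q}).
\]
Then $\Delta(s)=x(s)^TC\,y(s)$, and
\begin{equation}\label{STEP}
x(s)^T\Phi(Z)\,y(s)=\sum_{a\in\Sigma}x(sa)^TZ\,y(sa).
\end{equation}
Using (\ref{STEP}) $t$ times gives
\begin{equation}\label{DT}
d_t=x(\epsilon)^T\,\Phi^t(C)\,y(\epsilon).
\end{equation}

The linear map $\Phi$ acts on a space of dimension $pq$. By the Cayley--Hamilton theorem it is annihilated by a monic polynomial of degree $pq$, so every power of $\Phi$ is a linear combination of $\Phi^0,\dots,\Phi^{pq-1}$. Hence $d_0=\dots=d_{pq-1}=0$ implies $d_t=0$ for all $t$. This is the length bound.

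Algorithm \ref{ALG} evaluates these $pq$ numbers by (\ref{DT}). Forming the initial vectors and the matrices $A_a,B_a,C$ takes $O(|\Sigma|q^2)$ operations. Since $p\le q$, each of the $pq$ rounds takes $O(|\Sigma|pq^2)$ operations.
\end{proof}

\begin{algorithm}[ht]
\caption{Testing the controllability condition}\label{ALG}
\begin{algorithmic}[1]
\STATE $Z\leftarrow C$
\FOR{$t=0,\dots,pq-1$}
\STATE {\bf if} $x(\epsilon)^TZ\,y(\epsilon)\ne0$ {\bf then return} ``not controllable''
\STATE $Z\leftarrow\sum_{a\in\Sigma}A_a^TZB_a$
\ENDFOR
\STATE {\bf return} ``controllable''
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{BIT}
If the entries of $\cH$ and $\cM$ have rational real and imaginary parts, the algorithm also has polynomial bit complexity. Multiply $x(\epsilon)$, $y(\epsilon)$, $C$ and all $A_a,B_a$ by one common denominator. This multiplies each $d_t$ by a positive integer. The entries become Gaussian integers of at most $b$ bits, with $b$ polynomial in the input size. Each round then adds $O(b+\log(|\Sigma|q))$ bits to the entries of $Z$.
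\end{remark}

\begin{remark}
If the algorithm stops with $d_t\ne0$, a shortest violating string can be recovered. Start from $s=\epsilon$ and append $t$ letters one at a time, keeping $x(s)^T\Phi^{t-|s|}(C)\,y(s)$ nonzero. By (\ref{STEP}) a suitable letter always exists, and at the end $\Delta(s)\ne0$.
\end{remark}

\subsection{Comparison of the bounds and an example}

Put $P=k_{\cH}^2n_{\cH}^2$ and $Q=P+k_{\cM}^2n_{\cM}^2$. The {\it proof} of Theorem 8 in \cite{Qiu21} obtains the length bound $2PQ$ and, for a fixed alphabet, the time bound $O(P^3Q^3)$. Since $p\le P$ and $q\le Q$, Theorem \ref{DECIDE} improves both under the same hypotheses.

The {\it statement} of that theorem omits the classical states. It gives the bounds
\[
18\,n_{\cH}^2(n_{\cH}^2+n_{\cM}^2)-1
\qquad\text{and}\qquad
O\bigl(|\Sigma|\,n_{\cH}^6(n_{\cH}^2+n_{\cM}^2)^3\bigr).
\]
Theorem \ref{DECIDE} implies both for all 1QFAC if each $n$ is read as the total number $kn$ of basis states. It implies them literally when $k_{\cH},k_{\cM}\le4$. For unrestricted numbers of classical states the literal length bound is false, as the next example shows.

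\begin{example}
Let $\Sigma=\{0,1,2\}$ and $\Sigma_{uc}=\{2\}$, and let $i,j\ge2$ be coprime. Let $h$ and $m$ be the indicator functions of the prefix-closed languages
\[
K=0^*\cup\{0^t1: i\mid t+1\}
\quad\subseteq\quad
L=0^*\cup0^*1\cup\{0^t12: j\mid t+1\}.
\]
A DFA for $K$ consists of a cycle of length $i$, one further accepting state and a dead state. A DFA for $L$ consists of a cycle of length $j$, two further accepting states and a dead state. So we may take $k_{\cH}=i+2$, $k_{\cM}=j+3$ and $n_{\cH}=n_{\cM}=1$.

No string of $K$ contains the letter $2$. Hence (\ref{CC}) fails at $s$ exactly when $s\in K$ and $s2\in L$, that is, when $s=0^t1$ with $ij\mid t+1$. The shortest violation has length $ij$. For $i=6$ and $j=7$ this is $42$, whereas the printed bound is $35$.

Here $pq=(i+2)(i+j+5)$. Taking $j=i^2+1$ gives $ij/(pq)\to1$ as $i\to\infty$. Thus the length bound of Theorem \ref{DECIDE} cannot be replaced by $\gamma pq$ for any constant $\gamma<1$.
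\end{example}

\section{Concluding Remarks}\label{SCR}

Both parts of Qiu's result rest on the inequality (\ref{SIGN}). It turns the existence of a supervisor into separate scalar equations, and it gives all violations of those equations the same sign. When the plant and the prefix closure of the specification are generated by 1QFAC, controllability is therefore the vanishing of one linear recurrence sequence.

The automata enter only through Lemma \ref{LIN}. The proof of Theorem \ref{DECIDE} thus applies to any $h$ and $m$ that satisfy (\ref{SIGN}) and are given by linear representations of dimensions $p$ and $q-p$, for example by probabilistic automata. As in \cite{Qiu21}, prefix closure and containment are hypotheses on the input, and the algorithm does not check them.

\begin{thebibliography}{99}

\bibitem{RW87}
P.~J. Ramadge, W.~M. Wonham, ``Supervisory control of a class of discrete event processes,'' \emph{SIAM Journal on Control and Optimization}, vol.~25, no.~1, pp.~206--230, 1987.

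\bibitem{CY05}
Y. Cao, M. Ying, ``Supervisory control of fuzzy discrete event systems,'' \emph{IEEE Transactions on Systems, Man, and Cybernetics, Part B}, vol.~35, no.~2, pp.~366--371, 2005. Numbering as in arXiv:cs/0405040.

\bibitem{Qiu05}
D. Qiu, ``Supervisory control of fuzzy discrete event systems: a formal approach,'' \emph{IEEE Transactions on Systems, Man, and Cybernetics, Part B}, vol.~35, no.~1, pp.~72--88, 2005.

\bibitem{Qiu21}
D. Qiu, ``Supervisory control of quantum discrete event systems,'' 2021, arXiv:2104.09753.

\bibitem{QLMS15}
D. Qiu, L. Li, P. Mateus, A. Sernadas, ``Exponentially more concise quantum recognition of non-RMM regular languages,'' \emph{Journal of Computer and System Sciences}, vol.~81, no.~2, pp.~359--375, 2015.

\bibitem{Sch61}
M.~P. Sch\"utzenberger, ``On the definition of a family of automata,'' \emph{Information and Control}, vol.~4, pp.~245--270, 1961.

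\bibitem{Tze92}
W.-G. Tzeng, ``A polynomial-time algorithm for the equivalence of probabilistic automata,'' \emph{SIAM Journal on Computing}, vol.~21, no.~2, pp.~216--227, 1992.

\bibitem{SH85}
R.~E. Stearns, H.~B. Hunt III, ``On the equivalence and containment problems for unambiguous regular expressions, regular grammars and finite automata,'' \emph{SIAM Journal on Computing}, vol.~14, no.~3, pp.~598--611, 1985.

\bibitem{Tze96}
W.-G. Tzeng, ``On path equivalence of nondeterministic finite automata,'' \emph{Information Processing Letters}, vol.~58, no.~1, pp.~43--46, 1996.

\bibitem{Kie20}
S. Kiefer, ``Notes on equivalence and minimization of weighted automata,'' 2020, arXiv:2009.01217.

\bibitem{CW26}
Z. Chen, J. Wu, ``On the simulation cost of quantum finite automata,'' 2026, arXiv:2605.10682.

\end{thebibliography}
\end{document}
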